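# Dimension Four and the Limits of Subspace Segmentation via Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace Segmentation via Quadratic Programming (SSQP) returns a block diagonal matrix when the subspaces are orthogonal, and its authors suggested that a large regularization weight $\lambda$ can replace orthogonality. We determine how large $\lambda$ must be, up to a logarithmic factor, in the worst case over densely sampled data. The data are noise-free unit vectors on fixed subspaces with pairwise trivial intersections, and $d$ is the largest dimension of a subspace that is not orthogonal to all the others. We start from $N$ evenly spread points, with $N$ large, and let an adversary add points from the same subspaces. If $d\le3$, SSQP is block diagonal for every $\lambda>0$. If $d\ge4$, it is block diagonal for $\lambda\ge C(\log^2N/N)^{4/(2d-7)}$, while polynomially many added points destroy this property for all $\lambda\le cN^{-4/(2d-7)}$. This happens however close to orthogonal the subspaces are. For the equality-constrained form of SSQP, we characterize the arrangements on which dense sampling guarantees block diagonality.

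## Introduction

Let the columns of $X=[x_1,\dots,x_N]$ be unit vectors on nonzero subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ with pairwise trivial intersections. SSQP (Wang et al. 2011) builds an affinity matrix for clustering from a solution of

$$\min_Z\ \|XZ-X\|_F^2+\lambda\|Z^TZ\|_1\quad\text{s.t.}\quad Z\ge0,\ \operatorname{diag}(Z)=0.\tag{1}$$

A solution is *block diagonal* if none of its nonzero entries links points of different subspaces. We ask whether dense sampling of the subspaces guarantees this.

Let $\mu<1$ be the largest inner product of unit vectors from different subspaces, and put $\epsilon=(1-\mu)/10$. We assume $\mu>0$, and we write $d$ for the largest dimension of a subspace that is not orthogonal to all the others.

**Definition 1.** *(Spread data) The data are $M$-spread if, for each subspace $\mathcal S$ and each unit vector $y\in\mathcal S$, at least $M$ data points of $\mathcal S$ lie within distance $\epsilon$ of $y$.*

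If $N$ points are divided equally among the subspaces and drawn uniformly from their unit spheres, they are $cN$-spread with probability tending to one. Adding points preserves the property.

### Prior work

Wang et al. (2011) proved that Problem (1) is block diagonal for orthogonal subspaces. They argued informally that a large $\lambda$ may serve in place of this hypothesis.

Lu et al. (2012; 2019) showed that independence of the subspaces suffices for the *noiseless program*, which minimizes $\|Z^TZ\|_1$ subject to $XZ=X$ and the constraints in (1). For penalized programs such as (1), Lu et al. (2012, Theorem 3) still assume orthogonality. We know of no published guarantee for Problem (1) without it.

**Sparse subspace clustering.** More is known for SSC (Elhamifar and Vidal 2009), which uses the penalty $\|Z\|_1$. It is block diagonal when the inradius of the data in each subspace, with any one point removed, exceeds an incoherence parameter that is at most $\mu$. Soltanolkotabi and Candès (2012) proved this for the noiseless program, and Wang and Xu (2016) for every sufficiently small penalty weight. All 2-spread data meet the condition, so adding correct points to such data cannot harm SSC. Nasihatkon and Hartley (2011) found a change at dimension four in a different property of SSC, the connectivity of its blocks.

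### Our contributions

We show that SSQP shares this robustness only in low dimension. Suppose that $N$ is large, the data are $cN$-spread, and an adversary may add unit vectors from the subspaces. Such an adversary is in the spirit of semirandom graph models (Feige and Kilian 2001). Let $\lambda^*$ be the least value above which all solutions are block diagonal, whatever is added. Theorems 2 and 8 give $\lambda^*=0$ for $d\le3$, and

$$c\,N^{-4/(2d-7)}\ \le\ \lambda^*\ \le\ C\,(\log^2N/N)^{4/(2d-7)}\qquad\text{for }d\ge4.$$

Hence block diagonality holds for every $\lambda$ on all sufficiently spread data exactly when each subspace of dimension at least four is orthogonal to all the others. The failure can be severe: for suitable $\lambda$, almost all the weight in the rows of the other subspaces lies on false connections. Corollary 9 gives the corresponding characterization for the noiseless program, with independence in place of orthogonality.

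The upper bound builds on the packing argument of Dudley (1974) and Bronshteyn and Ivanov (1975), in the monotone form that goes back to Minty (1962). We refine it to thin layers and combine it with a level-set iteration in the style of De Giorgi (1957).

## Block Diagonality without Orthogonality

We first derive the optimality conditions and reduce the problem to an estimate on a single subspace. We then prove that estimate.

### Optimality conditions

For $Z\ge0$, the penalty $\|Z^TZ\|_1$ is the sum of the squared row sums. Let $Z^*$ solve (1), with columns $z_j^*$, and let $z_{ij}$ denote the entries of the rescaled matrix $(1+\lambda)Z^*$. Put

$$r_i=\sum_jz_{ij},\qquad v_j=(1+1/\lambda)(x_j-Xz_j^*).$$

The necessary and sufficient optimality conditions are

$$\sum_iz_{ij}x_i=x_j-\lambda(v_j-x_j),\qquad \langle x_i,v_j\rangle\le r_i\ \ (i\ne j),\ \text{ with equality if }z_{ij}>0.\tag{2}$$

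The objective is strictly convex in $XZ$ and the row sums. So $(v,r)$ is the same for all solutions, and it is continuous in $\lambda$. Comparison with $Z=0$ shows that $Z^*\to0$, and hence $v_j\to x_j$, as $\lambda\to\infty$.

Write $q_j=\langle x_j,v_j\rangle$ and $a_j=(q_j-r_j)_+$. By (2), every vector $w$ satisfies

$$\sum_iz_{ij}\big(r_i-\langle x_i,w\rangle\big)=q_j-\langle x_j,w\rangle-\lambda\langle v_j-x_j,v_j-w\rangle.\tag{3}$$

### The guarantee

**Theorem 2.** *There is $C=C(d,\mu)$ with the following property. If the data are $M$-spread with $M\ge C$, then every solution of Problem (1) is block diagonal*

*(a) for all $\lambda>0$, when $d\le3$;*

*(b) for all $\lambda\ge C(\log^2M/M)^{4/(2d-7)}$, when $d\ge4$.*

The theorem follows from the next estimate, which does not depend on the total number of points. Put $\tau=\min(1,\sqrt\lambda)$ and $\ell=\log(e/\tau)$.

**Proposition 3.** *Let all the data lie in one subspace $\mathcal S$ and be $M$-spread for a given $\epsilon\in(0,1/10]$. Put $m=\max(\dim\mathcal S-1,2)$. There is $C=C(m,\epsilon)$ such that*

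$$|v_j|\le1+5\epsilon\quad\text{and}\quad r_j\ge1-5\epsilon\qquad\text{for all }j,$$

*provided that $M\ge C$ when $m=2$, or $M\ge C\ell^2\tau^{5/2-m}$ when $m\ge3$.*

*Proof of Theorem 2.* Solve (1) separately on each subspace and assemble the solutions into a block diagonal matrix. Each $v_j$ lies in the subspace of $x_j$. Proposition 3 applies to every subspace that is not orthogonal to all the others, because $\tau^{5/2-(d-1)}=\min(1,\lambda)^{-(2d-7)/4}$.

Let $x_i$ and $x_j$ lie in different subspaces. If these are orthogonal, then $\langle x_i,v_j\rangle=0$. Otherwise

$$\langle x_i,v_j\rangle\le\mu(1+5\epsilon)<1-5\epsilon\le r_i.$$

So (2) holds for the full problem. In any solution, $z_{ij}>0$ forces $\langle x_i,v_j\rangle=r_i>0$, which is impossible in both cases. □

The rest of this section proves Proposition 3. We work in $\mathbb R^{m+1}$, with unit ball $B$. Constants $c,C>0$ depend only on $m$ and $\epsilon$, and $C_\kappa$ may also depend on $\kappa$.

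**We may assume that $|v_j|\le2$ for all $j$.** Indeed, the hypothesis persists as $\lambda$ increases. If $\max_j|v_j|>2$, continuity gives a larger $\lambda$ at which this maximum equals 2, and the conclusion at that $\lambda$ is a contradiction. Under the assumption, $r_j\le2$ and $a_j\le2$.

### A packing lemma

Write $h_L(y)=\max_{w\in L}\langle y,w\rangle$. Let $K=\operatorname{conv}\{0,v_1,v_2,\dots\}$ and $H=h_K$. By (2), $r_i=\max_{j\ne i}\langle x_i,v_j\rangle_+$, so $H(x_i)=r_i+a_i$.

**Lemma 4.** *Let $L\subset2B$ be compact and nonempty, $f=h_L$ and $\psi>0$. Let $J$ be a set of indices with $0<a_j\le\psi$ and $|H(x_j)-f(x_j)|\le\psi$. For $j\in J$, let $w_j\in L$ attain $f(x_j)$, and let $p_j\in K$ satisfy $\langle x_j,p_j\rangle\ge r_j$. Then there are disjoint sets $T_j\subset5B$ with*

$$\operatorname{vol}(T_j)\ge c\,a_j^{m/2}\big(1+|p_j-w_j|/\sqrt\psi\big).$$

*Every point of $T_j$ is within $\sqrt\psi+|v_j-w_j|+|p_j-w_j|$ of the segment $w_j+[1,2]x_j$.*

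*Proof.* Put $\Phi_j=H(x_j)-f(x_j)$ and $V_j(t)=\frac12v_j+(\frac12-t)w_j+tp_j$. For distinct $i,j\in J$ and $t,t'\in[0,\frac14]$,

$$\langle x_i,V_i(t)\rangle\ge\tfrac12H(x_i)+(\tfrac12-t)f(x_i)+t\,(H(x_i)-a_i),$$
$$\langle x_i,V_j(t')\rangle\le\tfrac12(H(x_i)-a_i)+(\tfrac12-t')f(x_i)+t'H(x_i).$$

The difference is at least $a_i/4+(t-t')\Phi_i$. Let $\Pi_j$ be the parallelogram of points $\varsigma x_j+V_j(t)$, where

$$t=\tfrac1{20}\Big(2+\varsigma\Phi_j/\psi+\vartheta\sqrt{a_j/\psi}\Big),\qquad\varsigma\in[1,2],\ \vartheta\in[0,1].$$

These values of $t$ lie in $[0,\frac14]$. Take a point of $\Pi_i$ with parameters $(\varsigma,t)$ and a point of $\Pi_j$ with parameters $(\varsigma',t')$. Put $\Gamma=\varsigma\Phi_i-\varsigma'\Phi_j$. Then

$$(t-t')\Gamma\ge\tfrac1{20}\Big(\Gamma^2/\psi-|\Gamma|\sqrt{\max(a_i,a_j)/\psi}\Big)\ge-\tfrac1{80}(a_i+a_j),$$

and therefore

$$\langle\varsigma x_i-\varsigma'x_j,\ V_i(t)-V_j(t')\rangle\ge\tfrac14(a_i+a_j)+(t-t')\Gamma\ge\tfrac15(a_i+a_j).$$

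Since $|y+y'|^2\ge4\langle y,y'\rangle$, the squared distance between the two points is at least $\frac45(a_i+a_j)$. Hence the sets $T_j=\Pi_j+\frac12\sqrt{a_j}\,B$ are disjoint. They lie in $5B$ and satisfy the last assertion.

One side of $\Pi_j$ has length at least $4/5$, so $\operatorname{vol}(T_j)\ge ca_j^{m/2}$. The area of $\Pi_j$ is $\frac1{20}\sqrt{a_j/\psi}$ times the length of the component of $p_j-w_j$ orthogonal to $x_j$. That length is at least $|p_j-w_j|-3\sqrt\psi$, because $|\langle x_j,p_j-w_j\rangle|\le\min(2\psi,4)$. Finally, $\operatorname{vol}(T_j)\ge c\,a_j^{(m-1)/2}\operatorname{area}(\Pi_j)$. Combining the two volume bounds proves the lemma. □

The choice $L=K$, $w_j=p_j=v_j$, $\psi=2$ gives the classical packing bound

$$\sum_ja_j^{m/2}\le C.\tag{4}$$

For $m=2$ this bounds $\sum_ja_j$ itself, which is the source of the distinction between dimensions three and four.

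### Small row sums and low dimension

**Lemma 5.** *For $\theta>0$, the number $\nu(\theta)$ of indices with $r_j<1-\theta$ is at most $C\theta^{-m}$. Moreover, $r_i\ge1-5\epsilon$ for all $i$.*

*Proof.* Let $0<\theta<1$ and $s=1-\theta$. We claim that

$$\sum_iz_{ij}(s-r_i)_+\ge(s-q_j)_+.\tag{5}$$

Only the case $q_j<s$ needs proof. There we use $(s-r_i)_+\ge\langle x_i,sx_j\rangle-r_i$, identity (3) with $w=sx_j$, and $\langle v_j-x_j,v_j-sx_j\rangle\ge(q_j-1)(q_j-s)\ge0$.

Sum (5) over $j$ and use $q_j\le r_j+a_j$. With Hölder's inequality and (4), this gives

$$\theta^2\nu(2\theta)\le\sum_j(1-r_j)(s-r_j)_+\le\sum_{r_j<s}a_j\le C\nu(\theta)^{1-2/m}.$$

The finite number $A=\sup_\theta\theta^m\nu(\theta)$ thus satisfies $A\le CA^{1-2/m}$, so $A\le C$.

If $r_i<1-5\epsilon$, then every $j\ne i$ with $|x_j-x_i|\le\epsilon$ has $q_j<1-3\epsilon$. Summing (5) with $\theta=\epsilon$ gives $2\epsilon(M-1)\le\nu(\epsilon)\le C$, contrary to the hypothesis on $M$. □

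From now on $r_i\ge1/2$, and it remains to bound $|v_j|$. If $|v_j|>1+5\epsilon$, then every $x_i$ with $i\ne j$ within $\epsilon$ of $v_j/|v_j|$ has $r_i>1+3\epsilon$. There are at least $M-1$ such points. So it suffices to prove

$$\#\{i:r_i>1+3\epsilon\}\le\begin{cases}C,&m=2,\\ C\ell^2\tau^{5/2-m},&m\ge3.\end{cases}\tag{6}$$

Identity (3) with $w=x_j$ gives $\sum_iz_{ij}(r_i-1)\le q_j-1$. Summing over $j$ yields $\sum_i(r_i-1)^2\le\sum_ja_j$. By (4), this proves (6) for $m=2$.

### Localization in higher dimension

Let $m\ge3$. We may assume that some $|v_k|$ exceeds $1+\epsilon$, since otherwise (6) is trivial. Define

$$H_1(y)=\max_{|v_k|>1+\epsilon}\langle y,v_k\rangle,\qquad K_0=\{w\in K:\langle x_i,w\rangle\le r_i\text{ for all }i\},$$
$$\Sigma=\{y:|y|=1,\ H_1(y)\ge h_{K_0}(y)-12\lambda\}.$$

If $\lambda\ge1$, then $\Sigma$ is the whole sphere. For $w\in K_0$, the left side of (3) is nonnegative, so $q_k\ge\langle x_k,w\rangle-12\lambda$. Thus $x_k\in\Sigma$ whenever $|v_k|>1+\epsilon$.

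**Lemma 6.** *Let $\psi\ge\tau$. Let $J$ consist of the indices with $0<a_j\le\psi$, $|r_j-1|\le\psi$ and $\operatorname{dist}(x_j,\Sigma)^2\le2\psi$. Then $\sum_{j\in J}a_j^{m/2}\le C\ell\sqrt\psi$.*

*Proof.* By (4) we may assume $\psi<1$, so that $\lambda=\tau^2\le\sqrt\psi$. For $j\in J$ we have $(r_j/q_j)v_j\in K_0$, and hence $h_{K_0}(x_j)\ge r_j$. Both $H_1$ and $h_{K_0}$ are 2-Lipschitz, so

$$r_j-12\lambda-4\operatorname{dist}(x_j,\Sigma)\le H_1(x_j)\le r_j+a_j.$$

The function $g(y)=H_1(y)-|y|$ therefore satisfies $|g(x_j)|\le C\sqrt\psi$.

Apply Lemma 4 with $L=B$, $w_j=x_j$, $p_j=v_j$, and $2\psi$ in place of $\psi$. Since $g$ is Lipschitz and positively homogeneous, $|g|\le C(\sqrt\psi+|v_j-x_j|)$ on $T_j$. It follows that

$$\sum_{j\in J}a_j^{m/2}\le C\sqrt\psi\int_{5B}\frac{dy}{\sqrt\psi+|g(y)|}.$$

Divide the vectors $v_k$ defining $H_1$ into at most $C$ classes, each having a unit vector $u$ with $\langle v_k,u\rangle\ge1+\epsilon/2$ throughout the class. Then $g$ is the maximum of at most $C$ functions, each of which increases at rate at least $\epsilon/2$ in a fixed direction. By Fubini's theorem, $\operatorname{vol}\{y\in5B:|g(y)|\le\rho\}\le C\rho$ for all $\rho>0$. The integral is therefore at most $C\log(e/\psi)\le C\ell$. □

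We shall use the following observation twice. Suppose that $\Psi\ge0$ is bounded on a bounded interval with left endpoint zero, and that $0\le k\le m$. Taking the supremum of $\theta^k\Psi(\theta)$ shows that

$$\Psi(\theta)\le2^{-m-1}\Psi(\theta/2)+A\theta^{-k}\ \text{ for all }\theta\quad\Longrightarrow\quad\Psi(\theta)\le2A\theta^{-k}.\tag{7}$$

For $0<\theta<\tau$, define

$$G_\theta=(1-\theta)h_\Sigma,\qquad W_\theta=\{j:r_j<G_\theta(x_j)\},\qquad\Delta(\theta)=\sum_{j\in W_\theta}\big(a_j+\tau^2(1-r_j)\big).$$

On the sphere, $h_\Sigma=1-\operatorname{dist}(\cdot,\Sigma)^2/2$. So each $j\in W_\theta$ satisfies $h_\Sigma(x_j)>1/2$, $1-r_j>\theta$ and $\operatorname{dist}(x_j,\Sigma)^2\le2(1-r_j)$.

**Lemma 7.** *We have $\Delta(\theta)\le C\ell^2\tau^{3/2}\theta^{1-m}$, and each $j\in W_\theta$ satisfies*

$$\sum_iz_{ij}\big(G_\theta(x_i)-r_i\big)_+\ge G_\theta(x_j)-r_j-a_j-\tau^2(1-r_j).\tag{8}$$

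*Proof.* For $\lambda\ge1$, inequality (8) follows from (5). For $\lambda<1$, apply (3) to a vector $w\in(1-\theta)\Sigma$ attaining $G_\theta(x_j)$, and use

$$\langle v_j-x_j,v_j-w\rangle\ge-|x_j-w|^2/4\ge-(1-r_j).$$

Summing (8) gives $\sum_{j\in W_\theta}(1-r_j)(G_\theta(x_j)-r_j)\le\Delta(\theta)$. Put $\omega(\theta)=\sum_{j\in W_\theta}(1-r_j)$. Since $G_{\theta/2}(x_j)-r_j\ge\theta/4$ on $W_\theta$, we obtain

$$\theta\,\omega(\theta)\le4\Delta(\theta/2).$$

Also, Lemma 5 and a dyadic sum give $\omega(\theta)\le C\theta^{1-m}$, so $\tau^2\omega(\theta)\le C\tau^{3/2}\theta^{1-m}$.

Let $\kappa=2^{-m-3}$. The terms $a_j\le\kappa\theta(1-r_j)$ contribute at most $4\kappa\Delta(\theta/2)$ to $\Delta(\theta)$. Group the remaining indices according to the value $\psi\in\{2\theta,4\theta,\dots\}$ for which $\psi/2<\max(1-r_j,a_j)\le\psi$. Here $\psi<4$, and $a_j\ge\kappa\theta\psi/2$ in the group. Lemma 6, applied with $\max(\psi,\tau)$, bounds the sum of $a_j$ over the group by

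$$C\ell\,(\theta\psi)^{1-m/2}\max(\psi,\tau)^{1/2}\le C\ell\,\theta^{2-m}(\theta/\psi)^{1/2}\max(\psi,\tau)^{1/2}.$$

The bounds for $\psi\le\tau$ form a geometric series, and there are at most $C\ell$ other groups. The total is at most $C\ell^2\theta^{2-m}\tau^{1/2}\le C\ell^2\tau^{3/2}\theta^{1-m}$. Now apply (7). □

### Large row sums

*Proof of (6) for $m\ge3$.* Let $\kappa\in(0,1)$ be a new constant, fixed below. For $0<\sigma\le\epsilon$, put

$$t=1+\epsilon+\sigma,\qquad\theta=\kappa\sigma\tau,\qquad F=h_{K\cap tB},$$
$$\phi_i=\min\big\{(r_i-F(x_i))_+,\ r_i-G_\theta(x_i)\big\},\qquad\mathcal E(\sigma)=\tfrac12\sum_j\phi_j^2+\lambda\epsilon\sum_j(|v_j|-t)_+.$$

Write $\Theta_j=\sum_iz_{ij}\phi_i$. Since $r_i$ is the $i$th row sum, $\sum_j(r_j\phi_j-\Theta_j)=0$. We bound each term of this sum from below.

**Columns with $|v_j|\le t$.** If $z_{ij}>0$, then $r_i=\langle x_i,v_j\rangle\le F(x_i)$, so $\phi_i=-(G_\theta(x_i)-r_i)_+$. If $j\notin W_\theta$, then $\Theta_j\le0\le\phi_j\le r_j$, and hence $r_j\phi_j-\Theta_j\ge\phi_j^2$. If $j\in W_\theta$, then $r_j-1\le\phi_j<0$, and (8) gives

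$$r_j\phi_j-\Theta_j\ge\phi_j^2-a_j-\tau^2(1-r_j).$$

**Columns with $|v_j|>t$.** Here $x_j\in\Sigma$, so $G_\theta(x_j)=1-\theta$. We claim that

$$\Theta_j\le\phi_j+a_j+\sum_iz_{ij}a_i-\lambda\epsilon(|v_j|-t).\tag{9}$$

Suppose first that $\phi_j=r_j-1+\theta$, and take $w=(1-\theta)x_j$. Then $\phi_i\le r_i-\langle x_i,w\rangle$ for all $i$, and

$$\langle v_j-x_j,v_j-w\rangle\ge|v_j-x_j|\,(|v_j-x_j|-\theta)\ge\epsilon(|v_j|-t).$$

So (9) follows from (3).

Otherwise $\phi_j=(r_j-F(x_j))_+$. Let $w\in K\cap tB$ attain $F(x_j)$. For all $i$,

$$\phi_i\le H(x_i)-F(x_i)\le r_i+a_i-\langle x_i,w\rangle.$$

The constraint $|w|\le t$ has a multiplier $\zeta\ge0$, which vanishes unless $|w|=t$, such that $\langle x_j-\zeta w,y-w\rangle\le0$ for all $y\in K$. Taking $y=0$ gives $\zeta\le1/t$. Taking $y=v_j$ then gives

$$\begin{aligned}\langle v_j-x_j,v_j-w\rangle&\ge(1-\zeta)\langle v_j,v_j-w\rangle+\zeta|v_j-w|^2\\&\ge(1-1/t)\,|v_j|\,(|v_j|-t)\ge\epsilon(|v_j|-t).\end{aligned}$$

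Again (9) follows from (3).

In both cases $(r_j-1)\phi_j\ge(\phi_j-\theta)\phi_j\ge\frac12\phi_j^2-\frac12\theta^2$. Adding the bounds for all columns yields

$$\mathcal E(\sigma)\le\Delta(\theta)+\sum_{|v_j|>t}\Big(\theta^2+a_j+\sum_iz_{ij}a_i\Big).\tag{10}$$

**Bounding the right side.** At most $2\mathcal E(\sigma/2)/(\lambda\epsilon\sigma)$ columns have $|v_j|>t$. For each of them, (3) with $w=0$ gives $\sum_iz_{ij}r_i\le q_j\le2$, so $\sum_iz_{ij}\le4$. Consequently the terms $\theta^2$, together with the terms whose factor $a_i$ or $a_j$ is at most $\kappa\sigma\tau^2$, contribute at most $(12\kappa/\epsilon)\,\mathcal E(\sigma/2)$.

Since row sums are at most 2, the other terms total at most $3\sum_{i\in I}a_i$. Here $I$ consists of the indices $i$ with $a_i>\kappa\sigma\tau^2$ for which some $j$ has $|v_j|>t$ and either $j=i$ or $z_{ij}>0$. For $i\in I$, set $p_i=v_j$ for such a $j$. Then $\langle x_i,p_i\rangle\ge r_i$ and $|p_i|>t$.

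Let primes denote the quantities defined with $\sigma/2$ in place of $\sigma$. The indices in $I$ with $a_i\le\kappa(\phi_i')^2$ have $\sum a_i\le2\kappa\,\mathcal E(\sigma/2)$. For the others, we use

$$L=(K\cap t'B)\cup(1-\theta')\Sigma\subset t'B,\qquad f=h_L=\max(F',G_{\theta'}).$$

The definition of $\phi_i'$ gives $\phi_i'\le H(x_i)-f(x_i)\le\phi_i'+a_i$. So these indices satisfy $|H(x_i)-f(x_i)|\le C_\kappa\sqrt{a_i}$.

Apply Lemma 4 to those with $\alpha<a_i\le2\alpha$, taking $\psi=C_\kappa\sqrt\alpha$. Since $|p_i-w_i|\ge\sigma/2$, they satisfy

$$\sum a_i^{m/2}\le C_\kappa\alpha^{1/4}/\sigma,\qquad\text{and hence}\qquad\sum a_i\le C_\kappa\alpha^{5/4-m/2}/\sigma.$$

The last exponent is negative. Summing over dyadic $\alpha\ge\kappa\sigma\tau^2$ gives at most $C_\kappa\sigma^{-m}\tau^{5/2-m}$.

Substituting these bounds and Lemma 7 into (10), we obtain

$$\mathcal E(\sigma)\le(12/\epsilon+6)\,\kappa\,\mathcal E(\sigma/2)+C_\kappa\,\sigma^{-m}\ell^2\tau^{5/2-m}.$$

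Choose $\kappa$ so that (7) applies. Then $\mathcal E(\epsilon)\le C\ell^2\tau^{5/2-m}$. At $\sigma=\epsilon$, every row with $r_i>1+3\epsilon$ has $\phi_i>\epsilon$. This proves (6), and with it Proposition 3. □

## A Lower Bound from Dimension Four

We now show that the exponent in Theorem 2 cannot be improved. The construction adds a thin, dense belt of points around an equator of one subspace. To keep the row sums inside the belt nearly equal, the program moves weight toward the poles, and some of that weight reaches another subspace.

**Theorem 8.** *Let $\dim\mathcal S_1=d\ge4$, let $\mathcal S_1$ not be orthogonal to $\mathcal S_2$, and let $0<\eta\le1$. There are $c,C>0$, depending only on the subspaces and $\eta$, with the following property. To any $N\ge1$ data points one can add at most $CN^{(2d-3)/(2d-7)}$ unit vectors from the subspaces so that, for some $\lambda_1\ge cN^{-4/(2d-7)}$:*

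*(a) for $0<\lambda\le\lambda_1$, no solution of Problem (1) is block diagonal;*

*(b) for $\eta\lambda_1\le\lambda\le\lambda_1$, in every solution, the rows of points outside $\mathcal S_1$ have at least a fraction $1-\eta$ of their total weight in columns of points in $\mathcal S_1$.*

*Proof.* **The data.** Choose a unit vector $y\in\mathcal S_2$ whose projection onto $\mathcal S_1$ is $\chi w$, with $\chi>0$ and $|w|=1$. Put $s=2500/(\chi\eta^3)$. Duplicate each given point, and add $2N$ copies of each of $y$ and $-y$. Call these $6N$ points the *background*. They split into pairs of identical points.

For an integer $p\ge1$, put $\alpha=(24p^2)^{-2}$ and $\delta=4\alpha p/s$. Let $U$ be a maximal $p^{-2}$-separated set of unit vectors in $\mathcal S_1\cap w^\perp$. Its size $P$ is of order $p^{2(d-2)}$, so $\alpha pP$ is of order $p^{2d-7}$. Take the least $p$ with

$$\alpha pP\ge72s^2N,\qquad\text{and set}\qquad\lambda_1=\alpha/(144s^2).$$

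For $u\in U$ and integers $|k|\le2p$, let $\xi_{u,k}=u+k\delta w$. Add the point $\xi_{u,k}/|\xi_{u,k}|$ once if $|k|<p$, and twice otherwise. These points form the *belt*, and those with a common $u$ form a *fiber*. Each fiber has at most $9p$ points. Since $p\le CN^{1/(2d-7)}$, the number of added points and the value of $\lambda_1$ are as claimed. With $\rho=\alpha/(9s^2)$, we have $0\le2(|\xi_{u,k}|-1)\le\rho$.

Fix $\lambda\le\lambda_1$ and a solution, with $(v,r)$ as in (2). Consider the concave function

$$E(v',r')=\sum_j\Big(2\big(\langle x_j,v_j'\rangle-r_j'\big)-\lambda|v_j'-x_j|^2-(r_j'-1)^2\Big).$$

Conditions (2) say that $(v,r)$ maximizes $E$ subject to $\langle x_i,v_j'\rangle\le r_i'$ for $i\ne j$, with multipliers $2z_{ij}$. We bound this maximum from both sides.

**A lower bound on $E$.** To a belt point with label $(u,k)$ assign

$$v'_{u,k}=(1-\alpha k^2)u+\frac{sk}{2p}\,w.$$

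Then $|v'_{u,k}|\le s+1$, and

$$\langle\xi_{u,k},v'_{u',l}\rangle=1+\alpha k^2-\alpha(k-l)^2-\tfrac12(1-\alpha l^2)|u-u'|^2.$$

This is at most $1+\alpha k^2-\alpha$ whenever $(u',l)\ne(u,k)$. We may therefore take $r'=(1+\alpha k^2-\alpha)/|\xi_{u,k}|$ for a single point and $r'=(1+\alpha k^2)/|\xi_{u,k}|$ for a doubled point. On the background, take $v'=0$ and $r'=s+1$. All the constraints hold.

Each belt point has $(r'-1)^2\le(4\alpha p^2)^2=\alpha/36$ and $\lambda|v'-x|^2\le4s^2\lambda_1=\alpha/36$. The first term in its summand is at least $\alpha$ for a single point and is zero for a doubled point. A fiber has at least $p$ single points, so it contributes at least $\alpha p/2$. A background point contributes at least $-3s^2$. Hence

$$E(v,r)\ge\alpha pP/2-18s^2N\ge\alpha pP/4.\tag{11}$$

**An upper bound on $E$.** Identity (3), applied to the zero vector, reads

$$(1+\lambda)q_j=\lambda|v_j|^2+\sum_iz_{ij}r_i.\tag{12}$$

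In particular $q_j\ge0$. Put $g_j=q_j-r_j$. Identical points $j\ne j'$ satisfy $q_j\le r_{j'}$ and $q_{j'}\le r_j$, so $g_j+g_{j'}\le0$. Thus the background contributes at most zero to $E(v,r)$.

For a belt point, write $\xi_j$ for its unnormalized vector. Since $-g_j\le r_j\le2+(r_j-1)^2$, its contribution is at most

$$2g_j-(r_j-1)^2\le2|\xi_j|g_j+2\rho.$$

Fix a fiber. At each position $k$, select a point $j$ with the largest $g_j$, and put $\gamma_k=|\xi_j|g_j$ and $s_k=\langle v_j,w\rangle$. The inequalities in (2) for two consecutive selected points give

$$\gamma_k+\gamma_{k+1}\le\delta(s_{k+1}-s_k).$$

For $-2p-1\le k\le2p$, define

$$\pi_k=\tfrac12\min\big\{1,\ (2p-k)/p,\ (2p+1+k)/p\big\}.$$

These weights vanish at both ends and satisfy $|\pi_k-\pi_{k-1}|\le1/(2p)$. At a single position, $\pi_{k-1}+\pi_k=1$. At a doubled position, the sum of the two values $|\xi_j|g_j$ is at most $\min(0,2\gamma_k)\le(\pi_{k-1}+\pi_k)\gamma_k$. Summation by parts now gives

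$$\sum_{j\in\text{fiber}}|\xi_j|g_j\le\sum_{k=-2p}^{2p-1}\pi_k(\gamma_k+\gamma_{k+1})\le\frac{\delta}{2p}\sum_k|s_k|=\frac{2\alpha}{s}\sum_k|s_k|.$$

Therefore

$$E(v,r)\le\frac{4\alpha}{s}\sum_{j\in\text{belt}}|\langle v_j,w\rangle|+\frac{2\alpha pP}{s^2}.$$

Comparing with (11) and using $s\ge4$, we get

$$\sum_{j\in\text{belt}}|\langle v_j,w\rangle|\ge spP/32.\tag{13}$$

**False connections.** Let $O$ index the points outside $\mathcal S_1$. Write $R=\sum_{i\in O}r_i=R_0+R_1$, where $R_0$ is the weight in columns from $O$ and $R_1$ is the weight in columns from $\mathcal S_1$. For $i\in O$, put $t_i=\sum_{j\in O}z_{ij}\le r_i$. By the Cauchy–Schwarz inequality, (12) and the pairing of the background,

$$R_0^2\le6N\sum_{i\in O}t_ir_i\le12N\sum_{j\in O}q_j\le12NR.\tag{14}$$

Let $j$ be a belt point. The copies of $\pm y$ give $|\langle v_j,y\rangle|\le R/(2N)$. The vector $y-\chi w$ is orthogonal to $\mathcal S_1$, so the first equation in (2) gives

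$$\lambda\,|\langle v_j,y-\chi w\rangle|\le\sum_{i\in O}z_{ij}.$$

Insert these two bounds into (13) and use $\lambda_1pP\ge N/2$. The result is

$$\chi sN/32\le\tfrac92R+2(\lambda_1/\lambda)R_1.\tag{15}$$

If $R_1=0$, then (14) gives $R\le12N$, and (15) gives $\chi s\le1728$. This contradicts the choice of $s$ and proves (a).

If $\lambda\ge\eta\lambda_1$, then (15) gives $R\ge\eta\chi sN/208$. By (14), $(R_0/R)^2\le2496/(\eta\chi s)\le\eta^2$, which proves (b). □

The repeated points are only a convenience. For each fixed $\lambda$, conclusion (a) survives small perturbations of the points within their subspaces, because a limit of block diagonal solutions is a block diagonal solution.

### The noiseless program

For the noiseless program, the optimality conditions are (2) with $\lambda=0$, where the $v_j$ are Lagrange multipliers. The row sums are still unique, and the multipliers of one solution serve for all solutions.

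**Corollary 9.** *The following are equivalent.*

*(i) For some $M$, every solution of the noiseless program on $M$-spread data is block diagonal.*

*(ii) Every subspace of dimension at least four meets the sum of the other subspaces only at zero.*

*Proof.* Assume (ii). We first follow Lu et al. (2012). If a subspace meets the sum of the others only at zero, deleting all entries that link it to them preserves $XZ=X$. The deletion strictly lowers the objective unless those entries already vanish. So the subspaces of dimension at least four split off.

On each remaining subspace, apply Proposition 3 and let $\lambda\to0$ along a subsequence on which $(z,v)$ converges. The limit satisfies (2) with $\lambda=0$, as well as $|v_j|\le1+5\epsilon$ and $r_j\ge1-5\epsilon$. The proof of Theorem 2 then gives (i).

Now suppose that $\dim\mathcal S_1\ge4$ and that a unit vector $w\in\mathcal S_1$ equals $\sum_{k\ge2}\beta_ky_k$, with unit vectors $y_k\in\mathcal S_k$ and $\beta_k\ge0$. Start from any $M$-spread data and repeat the construction of Theorem 8, with $s\ge4$ to be chosen. Use $2N$ copies of each $\pm y_k$ in place of $\pm y$. The background has at most $4nN$ points, so we require $\alpha pP\ge48ns^2N$. The proof of (13) then applies with $\lambda=0$.

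If a solution were block diagonal, the argument for (14) would give $R\le8nN$. Every belt point would then satisfy $|\langle v_j,w\rangle|\le4n\sum_k\beta_k$. For large $s$ this contradicts (13), so (i) fails. □

## Conclusions

For noise-free unit vectors on subspaces with pairwise trivial intersections, dense sampling removes the need for orthogonality in SSQP up to dimension three. From dimension four on, added correct points can create false connections. Starting from $N$ evenly spread points, the weight needed to exclude them is $N^{-4/(2d-7)}$ up to a logarithmic factor.

These are worst-case statements with large constants. They concern false connections and do not assert that each block is connected. Whether the logarithm in Theorem 2 can be removed remains open.
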